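# The Class-II (3,3) Wiretap Network: Optimal Linear Codes for Every Wiretap Pattern, and Nonlinear Codes That Beat Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Tan studied the least key-to-message ratio H(K)/H(M) that gives perfect secrecy on a source–relay–destination network with parallel channels. For the Class-II (3,3) network, which has three channels per hop and a destination that recovers both message and key, they asked for a systematic construction of optimal linear codes and left two hard examples unsolved. We solve the linear problem for every wiretap pattern on this network, over every finite field and with unrestricted block length. An optimal linear code can always be assembled from routing and copies of a single three-symbol code. The linear optima of the two hard examples are 5/2 and 27/7, strictly above their Shannon bounds 7/3 and 19/5. We then show that nonlinear codes, with zero error, perfect secrecy and a uniform key, beat all linear codes on both examples. For the first example, which has five wiretap sets, the true optimum lies in [2.36, 2.496). Thus both halves of the Cheng–Tan conjecture, that the Shannon bound is tight and that linear codes suffice, fail on that example.

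**Index Terms.** Wiretap network, linear network coding, Shannon bound, Ingleton inequality, non-Shannon-type inequality.

## I. Introduction

### A. The Key Size on a Three-Node Network

A source S reaches a relay R through three noiseless channels, and R reaches a destination D through three more. The source mixes a message $M$ with a random key $K$. Each of several wiretappers reads a prescribed set of channels and must learn nothing about $M$. The task is to minimize $H(K)/H(M)$. Following Cheng and Tan [1], the network is *Class-I* if D decodes only $M$, and *Class-II* if D decodes both $M$ and $K$. This paper concerns Class-II.

### B. Related Results

*1) Wiretap networks.* The model is due to Cai and Yeung [2]. Cheng and Yeung [3] solved the single-hop case by a linear program. For two hops, Cheng and Tan [1] compared routing with the *Shannon bound*, the best lower bound that Shannon-type inequalities yield. Among the roughly 7.8 million wiretap patterns of the Class-II (3,3) network, they found 32,472 on which the two differ. They gave optimal codes for the 18 such patterns with four wiretap sets, and for one further example.

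*2) Linear codes and information inequalities.* On specially constructed networks, linear codes can be suboptimal [4] and Shannon-type inequalities can be insufficient [5], [6]. Hayashi and Cai [7] found a nonlinear advantage on a small relay network, for single-symbol transmission under an imperfect secrecy criterion. Our gains hold under perfect secrecy and against linear codes of every block length.

Subspaces obey Ingleton's inequality [8], whereas entropies need not. Binary AND/OR distributions are classical violators [9], and our nonlinear construction uses the same gates. Our lower bound uses one of Matúš's inequalities [10], which extend the Zhang–Yeung inequality [11].

*3) Other tools.* We also use type classes as in [12], Slepian–Wolf coding [13], Chebyshev's step functions for ratios of factorials, and a chaining idea from universal polar coding [14].

### C. The Questions Left Open

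Three questions remain from [1].

1. Can optimal linear codes for the Class-II (3,3) network be constructed systematically? It is suggested there that this requires knowing all rank functions of six subspaces, a problem involving over a million inequalities [15].
2. Can the Shannon bounds of the two hard patterns, Examples 5 and 6 of [1], be attained?
3. Is the Shannon bound always tight and attained by linear codes, as conjectured there?

### D. Main Contribution and Techniques

Theorem 1 answers the first question. On this network the linear optimum is the least value of 18 explicit linear programs in ten variables. The proof splits off routed symbols and then examines a minimum cut. The only possible obstruction to routing turns out to be a checkerboard of low-rank blocks, and one three-symbol code removes it.

Theorems 3 and 4 treat the hard patterns. No linear code attains either Shannon bound, and nonlinear codes beat all linear codes on both. On the five-set pattern, no code at all approaches the Shannon bound, which answers the third question. By the computations in [1], no pattern with fewer wiretap sets on this network is a counterexample.

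The nonlinear codes rest on Theorem 2, which holds for every Class-II $(n_1,n_2)$ network. It turns any suitable joint distribution into codes with exact secrecy and a uniform key, at no asymptotic loss.

We do not determine the exact nonlinear optimum of either hard pattern.

### E. Paper Organization

Section II states the model. Section III solves the linear problem, and Section IV proves the coding theorem. Section V treats the hard examples, and Section VI concludes.

## II. Problem Formulation

1. The message $M$ and the key $K$ are independent and uniform on finite sets, with $H(M)>0$.
2. The first hop carries $X=(X_1,\dots,X_{n_1})$, a function of $(M,K)$. The second hop carries $Y=(Y_1,\dots,Y_{n_2})$, a function of $X$. The channel alphabets are arbitrary finite sets.
3. The pair $(M,K)$ is a function of $Y$.
4. We describe a wiretap set by the *rectangle* $R=I\times J$ of channels that it does **not** contain. Its view is $Z_R=(X_{I^c},Y_{J^c})$. We assume $I,J\ne\emptyset$, since otherwise no code exists. A wiretap pattern $\mathcal A$ is a nonempty family of rectangles, and we require $I(M;Z_R)=0$ for all $R\in\mathcal A$.
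5. The infimum of $H(K)/H(M)$ over all codes is $\tau_{\mathcal A}$. Over codes that are linear over a finite field $\mathbb F$, with any block length, it is $\tau^{\rm lin}_{\mathcal A}$. The routing bound is $\tau^{\rm rt}_{\mathcal A}$. The Shannon bound $\tau^{\rm Sh}_{\mathcal A}$ is the minimum over polymatroids that satisfy the entropy constraints above.

Since $(M,K)$, $X$ and $Y$ determine one another, these values are unchanged if we permute the channels of a hop or exchange the two hops.

Except in Section IV, $n_1=n_2=3$. We write $13\times1$ for $\{1,3\}\times\{1\}$, and $\bar i$ for $\{1,2,3\}\setminus\{i\}$. A *domino* is a $1\times2$ or $2\times1$ rectangle. For an array $x=(x_{ij})$, let $x(R)$ be the sum of its entries in $R$.

### A. Configurations and Profiles

A *configuration* is a pair $(X,Y)$ of tuples of finite random variables that determine each other. Its *profile* is $(w,f)$, where
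$$w=H(X),\qquad f(R)=H(X\mid Z_R).$$
Profiles add under independent products. Every code gives a configuration with
$$w=H(M)+H(K),\qquad f(R)\ge H(M\mid Z_R)=H(M)\quad(R\in\mathcal A).\tag{1}$$

In a *linear* configuration, the $X_i$ and $Y_j$ are linear functions of a uniform point of a vector space $\Omega$, and $X$ is injective. Measured in field symbols, $w=\dim\Omega$ and $f(R)=\dim\ker Z_R$.

## III. On the Optimal Linear Codes

### A. Routes and Pinwheels

The *route* $(i,j)$ sends one symbol on both $X_i$ and $Y_j$. Its profile is $(1,\chi_{ij})$, where $\chi_{ij}(R)=1$ if $(i,j)\in R$ and $\chi_{ij}(R)=0$ otherwise.

The *standard pinwheel* has three independent symbols $X_1,X_2,X_3$, and
$$Y_1=X_2+X_3,\qquad Y_2=X_1+X_3,\qquad Y_3=X_1+X_2+X_3.$$
This is the relay map of [1, Example 2]. Over every field its inverse is
$$X_1=Y_3-Y_1,\qquad X_2=Y_3-Y_2,\qquad X_3=Y_1+Y_2-Y_3.$$
Its profile is $(3,\phi_0)$, where $\phi_0=1$ on the four dominoes
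$$1\times23,\qquad 2\times13,\qquad 13\times1,\qquad 23\times2,\tag{2}$$
and $\phi_0(I\times J)=\max(|I|+|J|-3,0)$ on every other rectangle. Permuting rows and columns gives a set $\Pi$ of 18 functions, each belonging to a *pinwheel*.

**Theorem 1.** *For every wiretap pattern $\mathcal A$ on the Class-II (3,3) network and every finite field,*
$$1+\tau^{\rm lin}_{\mathcal A}=\min_{\phi\in\Pi}\ \min\Big\{\sum_{i,j}x_{ij}+3t:\ x\ge0,\ t\ge0,\ x(R)+t\phi(R)\ge1\ \ \forall R\in\mathcal A\Big\}.\tag{3}$$
*Some linear code attains this value.*

Setting $t=0$ gives the routing program of [1]. The lower bound in Theorem 1 follows from (1) and the next statement.

**Proposition 1.** *For every linear configuration on the (3,3) network, there are $\phi\in\Pi$ and integers $x_{ij},t\ge0$ such that $\sum x_{ij}+3t=w$ and $f(R)\le x(R)+t\phi(R)$ for all rectangles $R$.*

We prove it in the next two subsections.

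### B. Simplification of the Configuration

Choose a basis of the dual space of $\Omega$ from the coordinates of $X$, and discard the other coordinates. Do the same for $Y$. Views only shrink, so $f$ does not decrease. We may therefore assume that
$$\Omega=U_1\oplus U_2\oplus U_3=V_1\oplus V_2\oplus V_3,$$
where $X_i$ and $Y_j$ are the projections onto $U_i$ and $V_j$. With $U_I=\bigoplus_{i\in I}U_i$ and $V_J$ defined likewise,
$$f(I\times J)=\dim(U_I\cap V_J).$$

We argue by induction on $w$. In two situations a route can be split off.

*Case (a): $U_i\cap V_j$ contains a vector $e\ne0$.* Both decompositions pass to $\Omega/\langle e\rangle$. Call the new profile $(w-1,f')$. The quotient map sends $U_I\cap V_J$ into the corresponding new intersection, and it is injective there unless $(i,j)\in I\times J$. Hence $f\le f'+\chi_{ij}$.

*Case (b): $U_{\bar i}+V_{\bar j}\ne\Omega$.* Take a hyperplane $\Omega'$ containing this sum. Intersecting every summand with $\Omega'$ gives two decompositions of $\Omega'$, with $f'(I\times J)=\dim(U_I\cap V_J\cap\Omega')$. If $i\notin I$ or $j\notin J$, then $U_I\cap V_J\subseteq\Omega'$. Again $f\le f'+\chi_{ij}$.

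It remains to treat *reduced* configurations, for which
$$U_i\cap V_j=0,\qquad U_{\bar i}+V_{\bar j}=\Omega\qquad\text{for all }i,j.\tag{4}$$

### C. Decomposing a Reduced Configuration

Let $u_i=\dim U_i$ and $v_j=\dim V_j$. Let $r_{ij}$ be the rank of $Y_j$ restricted to $U_i$, and $s_{ij}$ the rank of $X_i$ restricted to $V_j$. Then
$$f(i\times j)=0,\quad f(i\times\bar j)=u_i-r_{ij},\quad f(\bar i\times j)=v_j-s_{ij},\quad f(\bar i\times\bar j)=w-u_i-v_j.\tag{5}$$

By (4), any two of the $Y_j$ are jointly injective on $U_i$, and $X_i$ maps the sum of any two of the $V_j$ onto $U_i$. The same holds with the hops exchanged. Therefore:

> $(*)$ Two $r$'s in row $i$, or two $s$'s in row $i$, sum to at least $u_i$. Two $r$'s in column $j$, or two $s$'s in column $j$, sum to at least $v_j$.

Put $\mu_{ij}=\min(r_{ij},s_{ij})$. Among the three cells of a row or column, two attain their minimum with the same letter. Hence
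$$\sum_j\mu_{ij}\ge u_i,\qquad \sum_i\mu_{ij}\ge v_j,\qquad \mu_{ij}\le\min(u_i,v_j).\tag{6}$$

It suffices to find $\phi\in\Pi$, an integer $t\ge0$ and an integer array $x\ge0$ with row sums $u_i-t$ and column sums $v_j-t$, such that
$$x_{ij}+t\big(1-\phi(i\times\bar j)\big)\le r_{ij},\qquad x_{ij}+t\big(1-\phi(\bar i\times j)\big)\le s_{ij}.\tag{7}$$
Indeed, the marginals give $x(R)+t\phi(R)=f(R)$ whenever $R$ has a side of length three. On $\bar i\times\bar j$ they give the value $w-u_i-v_j+x_{ij}$. Single cells are trivial by (5), and (7) is the required inequality on dominoes.

**Step 1: routing alone.** By the max-flow min-cut theorem, an integer solution with $t=0$ exists if
$$\mu(I\times J)\ge\sum_{i\in I}u_i+\sum_{j\in J}v_j-w\qquad\text{for all }I,J.\tag{8}$$
This is trivial if $I$ or $J$ is empty. It follows from (6) if $I$ or $J$ has one or three elements. So if (8) fails, we may relabel so that it fails on $12\times12$. Put
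$$g=u_1+u_2-v_3=v_1+v_2-u_3,\qquad t=g-\mu(12\times12)>0.$$

**Step 2: the obstruction is a checkerboard.** Choose one of $r_{ij},s_{ij}$ in each cell of $12\times12$. If the two cells of a row use the same letter, the four chosen numbers sum to at least $g$. For row 1, say, that row contributes at least $u_1$ by $(*)$, and row 2 contributes at least $u_2-v_3$ by (6). The same argument applies to columns.

The minimizing choice therefore alternates. After exchanging columns 1 and 2 if necessary,
$$\mu_{11}=r_{11},\quad\mu_{22}=r_{22},\quad\mu_{12}=s_{12},\quad\mu_{21}=s_{21}.$$
Changing any one letter raises the sum to at least $g$, so
$$s_{11}\ge\mu_{11}+t,\quad s_{22}\ge\mu_{22}+t,\quad r_{12}\ge\mu_{12}+t,\quad r_{21}\ge\mu_{21}+t.\tag{9}$$

**Step 3: the opposite corner has rank at least $t$.** Consider the four subspaces belonging to (2):
$$P_1=U_1\cap V_{23},\quad P_2=U_2\cap V_{13},\quad Q_1=U_{13}\cap V_1,\quad Q_2=U_{23}\cap V_2.$$
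By (5), their dimensions add up to $u_1+u_2+v_1+v_2-(g-t)=w+t$. Hence
$$N=\{(a_1,a_2,b_1,b_2)\in P_1\times P_2\times Q_1\times Q_2:\ a_1+a_2+b_1+b_2=0\}$$
has dimension at least $t$.

On $N$ we have $a_1+b_1=-(a_2+b_2)\in U_{13}\cap U_{23}=U_3$. Suppose that the $V_3$-component of this vector vanishes. Then so do those of $a_1$ and $a_2$. Thus $a_1\in U_1\cap V_2=0$ and $a_2\in U_2\cap V_1=0$, which forces $b_1=b_2=0$. So $N$ embeds in $Y_3(U_3)$, and $r_{33}\ge t$.

Likewise $a_1+b_2=-(a_2+b_1)\in V_3$. If its $U_3$-component vanishes, then $b_1\in U_1\cap V_1=0$ and $b_2\in U_2\cap V_2=0$, which forces $a_1=a_2=0$. Thus $s_{33}\ge t$.

**Step 4: the decomposition.** Take $\phi=\phi_0$ and $x_{33}=0$. For $i,j\in\{1,2\}$, set
$$x_{ij}=\mu_{ij},\qquad x_{i3}=u_i-t-\mu_{i1}-\mu_{i2},\qquad x_{3j}=v_j-t-\mu_{1j}-\mu_{2j}.$$
The definition of $t$ gives the required marginals. It also gives
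$$x_{13}=\mu_{21}+\mu_{22}-(u_2-v_3),$$
which is nonnegative by (6). The entries $x_{23},x_{31},x_{32}$ are nonnegative in the same way.

Condition (7) holds on $12\times12$ by (9), and at $(3,3)$ by Step 3. At the other four cells, (6) gives $x_{ij}+t\le\mu_{ij}$. This proves Proposition 1. ∎

### D. Constructing an Optimal Code

The following procedure completes the proof of Theorem 1.

**Algorithm 1** (an optimal linear code for a Class-II (3,3) pattern)

1. Solve the 18 programs in (3). Multiply a best rational solution by an integer $m$ to make it integral.
2. Over an extension field of $\mathbb F$ with more than $|\mathcal A|$ elements, form the direct sum of $x_{ij}$ routes $(i,j)$ and $t$ pinwheels $\phi$.
3. Choose linear forms $M_1,\dots,M_m$ in turn. For every $R\in\mathcal A$, the form $M_k$ must lie outside the span of $Z_R,M_1,\dots,M_{k-1}$.
4. Complete these forms to a basis. The added forms are the key.

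Each span in step 3 is proper, because $f(R)\ge m$. The field is large enough that $|\mathcal A|$ proper subspaces cannot cover the space. Hence the choices exist, and $M$ is independent of every view. The code is $\mathbb F$-linear and has key ratio $(w-m)/m$. ∎

**Corollary 1.** *On the Class-II (3,3) network, $1+\tau^{\rm rt}_{\mathcal A}\le\frac43(1+\tau^{\rm lin}_{\mathcal A})$. The pattern (2) attains equality.*

*Proof.* We have $\phi_0\le\chi_{13}+\chi_{22}+\chi_{31}+\chi_{21}$, so four routes can replace a pinwheel. The four dominoes (2) are disjoint, so routing them costs 4, whereas one pinwheel costs 3. ∎

**Remark 1.** Suppose that weights $y_R\ge0$ on $\mathcal A$ put total weight at most $c$ on each cell, and that $\sum_Ry_R\phi(R)\le3c$ for all $\phi\in\Pi$. Then (3) gives $1+\tau^{\rm lin}_{\mathcal A}\ge\frac1c\sum_Ry_R$. If $\mathcal A$ consists of dominoes and single cells, the second condition holds whenever the four largest domino weights sum to at most $3c$.

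## IV. From Distributions to Exact Codes

Let $\mathcal C$ be the closed convex cone generated by the profiles of all configurations.

**Theorem 2.** *On every Class-II $(n_1,n_2)$ network,*
$$1+\tau_{\mathcal A}=\inf\Big\{\frac{w}{\min_{R\in\mathcal A}f(R)}:\ (w,f)\in\mathcal C,\ \min_{R\in\mathcal A}f(R)>0\Big\}.$$

*Proof.* The inequality "$\ge$" is (1). For the other direction, taking products and using continuity reduces us to a single configuration with rational probabilities. Let $D$ be their common denominator. In this proof entropies are in nats. Fix $0<m<\min_{R\in\mathcal A}f(R)$.

**Step 1: equal fibers.** For each value $\omega$ of $X$, let $d_\omega=D\Pr(X=\omega)$. For each value $\zeta$ of a given view $Z_R$, let $d_\zeta=D\Pr(Z_R=\zeta)$.

Let $\Omega_n$ be the set of sequences of length $nD$ in which each $\omega$ occurs $nd_\omega$ times. Give it the uniform distribution and apply the channel maps coordinatewise. This is a configuration with $\ln|\Omega_n|\le nDw$. Every fiber of $Z_R$ in $\Omega_n$ has size
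$$N_{R,n}=\frac{\prod_\zeta(nd_\zeta)!}{\prod_\omega(nd_\omega)!}.$$

**Step 2: a large common divisor.** Exact secrecy requires the size of the message set to divide every fiber size. We arrange this by mixing block lengths. Put
$$\psi_R(\theta)=\sum_\zeta\lfloor\theta d_\zeta\rfloor-\sum_\omega\lfloor\theta d_\omega\rfloor.$$
This step function is nonnegative and bounded, and it vanishes near 0. By Legendre's formula, the exponent of a prime $p$ in $N_{R,n}$ is $\sum_{j\ge1}\psi_R(n/p^j)$, which is at least $\psi_R(n/p)$.

For an absolute constant $c_0$ and each $d>0$,
$$\int_0^T\lfloor\theta d\rfloor\theta^{-2}\,d\theta=d\big(\ln(Td)+c_0\big)+o(1)\qquad(T\to\infty).$$
Since $\sum d_\zeta=\sum d_\omega$, it follows that
$$\int_0^\infty\frac{\psi_R(\theta)}{\theta^2}\,d\theta=\sum_\zeta d_\zeta\ln d_\zeta-\sum_\omega d_\omega\ln d_\omega=Df(R).$$
Choose $T$ so that the integral over $[0,T]$ exceeds $Dm$ for every $R\in\mathcal A$. By convergence of Riemann sums, there is $p_0$ such that
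$$\sum_{n\le Tp}\frac{\psi_R(n/p)}{n^2}\ge\frac{Dm}{p}\qquad(p\ge p_0,\ R\in\mathcal A).$$

Let $\Omega$ be the product, over $1\le n\le L$, of $\lceil L^2/n^2\rceil$ copies of $\Omega_n$. As $L\to\infty$,
$$\ln|\Omega|\le(1+o(1))\,DwL^2\ln L.$$
Let $N$ be the greatest common divisor of the fiber sizes in $\Omega$ of the views $Z_R$, $R\in\mathcal A$. Each prime $p\in[p_0,L/T]$ has exponent at least $DmL^2/p$ in $N$. Mertens' estimate $\sum_{p\le z}(\ln p)/p=\ln z+O(1)$ now gives
$$\ln N\ge(1-o(1))\,DmL^2\ln L.$$

**Step 3: one message for all wiretappers.** Split each fiber of $Z_R$ into $N$ equal parts. This defines a function $g_R:\Omega\to\mathbb Z_N$ that is uniform and independent of $Z_R$. We merge these functions by chaining.

Let $G$ be a finite abelian group, and let $g,g':\Omega\to G$ be uniform. Suppose that $g$ is independent of each view in a family $\mathcal B$, and $g'$ of each view in a family $\mathcal B'$. On $\Omega^{k+1}$ define
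$$g''=\big(g(\omega_i)+g'(\omega_{i+1})\big)_{i=1}^k\in G^k.$$
Condition on the $k+1$ observations of a wiretapper in $\mathcal B$. The $\omega_i$ remain independent. Component $i$ of $g''$ is uniform given $\omega_{i+1},\dots,\omega_{k+1}$, and these determine all later components. Hence $g''$ is conditionally uniform. For a wiretapper in $\mathcal B'$, argue in the opposite order.

Each function $g_R$ not yet merged is replaced by $(g_R(\omega_1),\dots,g_R(\omega_k))\in G^k$, and we repeat. After $|\mathcal A|-1$ rounds we have a function $M$ on a power $\Omega^*$ of $\Omega$. It is uniform and independent of every view in $\mathcal A$, and
$$\frac{H(M)}{\ln|\Omega^*|}=\Big(\frac k{k+1}\Big)^{|\mathcal A|-1}\frac{\ln N}{\ln|\Omega|}.$$

Let $K$ be the index of a point of $\Omega^*$ within its fiber of $M$. Then $M$ and $K$ are independent and uniform, and the pair is in bijection with $X$ and with $Y$. This is a Class-II code. Letting $L,k\to\infty$ gives $1+\tau_{\mathcal A}\le w/m$. ∎

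## V. The Two Hard Examples

Example 5 of [1] has channels $e_1,\dots,e_6$. Label them $(X_1,X_2,X_3)=(e_1,e_2,e_3)$ and $(Y_1,Y_2,Y_3)=(e_6,e_5,e_4)$. The pattern becomes the four dominoes (2) together with one more:
$$\mathcal A_5=\{1\times23,\ \ 2\times13,\ \ 13\times1,\ \ 23\times2,\ \ 3\times12\}.$$

For Example 6 of [1], exchange the hops and label $(X_1,X_2,X_3)=(e_5,e_4,e_6)$ and $(Y_1,Y_2,Y_3)=(e_2,e_1,e_3)$. The resulting pattern $\mathcal A_{12}$ is listed in Table I.

**Theorem 3.** *On the Class-II (3,3) network,*
$$\tau^{\rm Sh}_{\mathcal A_5}=\frac73<\frac{59}{25}\le\tau_{\mathcal A_5}<2.496<\frac52=\tau^{\rm lin}_{\mathcal A_5}.$$

**Theorem 4.** *On the Class-II (3,3) network, $\tau_{\mathcal A_{12}}<\tau^{\rm lin}_{\mathcal A_{12}}=27/7$.*

The Shannon bounds $7/3$ and $19/5$ of the two patterns were computed in [1]. We rederive the first by hand below.

### A. The Linear Optima

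**Example 1** (the pattern $\mathcal A_5$). Give the rectangles the weights $2,2,1,1,1$, in the order listed. Remark 1 applies with $c=2$, so $1+\tau^{\rm lin}_{\mathcal A_5}\ge7/2$. The following code attains this bound over every field.

1. Generate $M_1,M_2$ and $K_1,\dots,K_5$. Put $a_1=M_1-K_3-K_5$ and $a_2=M_2-K_2-K_4$.
2. S sends $X_1=(a_1,K_2)$, $X_2=(a_2,K_3)$ and $X_3=(K_1,K_4,K_5)$.
3. R sends $Y_1=(a_2+K_1,K_3,K_4)$, $Y_2=(a_1+K_1,K_2,K_5)$ and $Y_3=a_1+a_2+K_1$.

This is one pinwheel and four routes, so D recovers everything. The five views are equivalent to
$$\begin{gathered}(a_2,K_1,K_3,K_4,K_5),\quad(a_1,K_1,K_2,K_4,K_5),\quad(a_2,a_1+K_1,K_2,K_3,K_5),\\(a_1,a_2+K_1,K_2,K_3,K_4),\quad(a_1,a_2,K_1,K_2,K_3).\end{gathered}$$
For fixed $M$, each is a bijective function of $K$. Hence each is independent of $M$.

**Example 2** (the pattern $\mathcal A_{12}$). Take one standard pinwheel and the routes
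$$x=\begin{pmatrix}1&6&0\\3&4&3\\5&2&7\end{pmatrix},\tag{10}$$
for a total of $w=34$ symbols.

**Table I.** The pattern $\mathcal A_{12}$, with a primal solution and dual weights.

| Set in [1] | $R$ | $x(R)+\phi_0(R)$ | $y_R$ |
|---|---|---|---|
| $A_1$ | $2\times12$ | 7 | 1 |
| $A_2$ | $1\times12$ | 7 | 2 |
| $A_3$ | $3\times12$ | 7 | 2 |
| $A_4$ | $2\times23$ | 7 | 1 |
| $A_5$ | $1\times23$ | 7 | 5 |
| $A_6$ | $12\times2$ | 10 | 0 |
| $A_7$ | $23\times2$ | 7 | 5 |
| $A_8$ | $13\times2$ | 8 | 0 |
| $A_9$ | $2\times13$ | 7 | 6 |
| $A_{10}$ | $23\times1$ | 8 | 0 |
| $A_{11}$ | $13\times1$ | 7 | 5 |
| $A_{12}$ | $3\times3$ | 7 | 7 |

The third column gives $1+\tau^{\rm lin}_{\mathcal A_{12}}\le34/7$. The weights $y_R$ sum to 34. They put weight 5 on cell $(1,3)$ and weight 7 on every other cell. The four largest domino weights sum to 21. Remark 1 with $c=7$ gives the matching lower bound.

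### B. The Shannon Bound Is Not Tight

For random variables $A,B,C,D$, define the Ingleton expression
$$\square=I(C;D|A)+I(C;D|B)+I(A;B)-I(C;D).$$
Matúš [10, Theorem 2] proved that for all finite random variables and all integers $k\ge1$,
$$\square+\frac1kI(B;D|C)+\frac{k+1}2\big[I(B;C|D)+I(C;D|B)\big]\ge0.\tag{11}$$
This is the case $E=D$ of series (ii) as restated in [16, proof of Theorem 2].

Take any code for $\mathcal A_5$, with $m=H(M)$ and $w=H(M,K)$. Set
$$A=(Y_1,Y_3),\qquad B=Y_2,\qquad C=X_1,\qquad D=(X_2,Y_3).$$
Applying (1) to the last three rectangles of $\mathcal A_5$ gives
$$H(BD),\ H(AC),\ H(CD)\le w-m,\qquad\text{while}\qquad H(AB)=w.$$
The first two rectangles give $H(X_1|X_2Y_1)\ge m$ and $H(X_2|X_1Y_2)\ge m$. Hence
$$H(C)\ge m,\qquad H(D|BC)\ge m,$$
$$H(D)+H(C|AD)\ge H(X_2)+H(X_1Y_3|X_2Y_1)\ge2m.$$

We now bound the terms of (11). First,
$$\square=H(AC)+H(BD)+H(CD)-H(AB)-H(C)-H(D|BC)-H(D)-H(C|AD)\le2w-7m.\tag{12}$$
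Second,
$$I(B;D|C)=H(CD)-H(C)-H(D|BC)\le w-3m.\tag{13}$$
Third,
$$I(B;C|D)+I(C;D|B)-\square=I(C;D|B)+\big[I(B;C)-I(A;B)\big]-I(C;D|A).$$
On the right-hand side,
$$I(C;D|B)=H(BD)-H(B)-H(D|BC)\le w-2m-H(B),$$
$$I(B;C)-I(A;B)=H(B|A)-H(B|C)\le H(B)-H(B|AC)\le H(B)-m.$$
Together with (12), this yields
$$I(B;C|D)+I(C;D|B)\le3w-10m.\tag{14}$$

Substituting (12)–(14) into (11) with $k=3$ gives
$$0\le(2w-7m)+\tfrac13(w-3m)+2(3w-10m)=\tfrac{25}3w-28m.$$
Therefore $\tau_{\mathcal A_5}\ge84/25-1=59/25$.

**Remark 2** (where $7/3$ comes from). Inequality (14) uses only Shannon-type inequalities, so $\tau^{\rm Sh}_{\mathcal A_5}\ge7/3$.

For equality, let $\rho$ be the rank function of two standard pinwheels and the routes $(1,2),(2,1),(3,1),(3,2)$. Then $w=10$, and $f=3$ on $\mathcal A_5$ except that $f(3\times12)=2$. Lower $\rho$ by 1 on the single set $S=\{X_1,X_2,Y_3\}$.

The only elemental quantities that decrease are the nine terms $I(e;e'\mid S\setminus e)$ with $e\in S$ and $e'\notin S$. Each was at least 1. The routes $(1,2)$ and $(2,1)$ account for $I(X_1;Y_2|X_2Y_3)$ and $I(X_2;Y_1|X_1Y_3)$, and a pinwheel accounts for the other seven. So we still have a polymatroid, now with $f=3$ on all of $\mathcal A_5$. Adjoin independent elements $M,K$ of ranks 3 and 7, and truncate at rank 10. All the constraints then hold.

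### C. Nonlinear Coding Is Necessary

We now replace addition in the pinwheel by Boolean operations. Let $X_1,X_2,X_3\in\{0,1\}^d$ have independent coordinates. Those of $X_1$ and $X_2$ equal 1 with probability $p$, and those of $X_3$ with probability $\ell$. Define
$$Y_1=X_2\vee X_3,\qquad Y_2=X_1\vee X_3,\qquad Y_3=\langle X_1,X_2\rangle\bmod2,\tag{15}$$
where $\vee$ acts coordinatewise. Unlike in the pinwheel, $Y_3$ does not depend on $X_3$.

Entropies are now in bits, and $h_2$ is the binary entropy function. Put $h=H(X_1)=H(X_2)$, $l=H(X_3)$ and
$$\Delta=H(Y_1Y_2Y_3)-H(Y_2Y_3|X_2)-H(Y_1Y_3|X_1).$$
In (15), $Y$ does not determine $X$. The next lemma repairs this.

**Lemma 1.** *The cone $\mathcal C$ contains a vector $(w_0,f_0)$ with $w_0=2h+l$ and*
$$f_0(1\times23),\ f_0(2\times13)\ge h,\qquad f_0(13\times1),\ f_0(23\times2)\ge\frac{l+\Delta}2,$$
$$f_0(3\times12)\ge l,\qquad f_0(1\times12),\ f_0(2\times12)\ge h-1.$$

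*Proof.* Take $n$ independent copies of (15). Let
$$\kappa_1=H(X_1X_3|Y),\qquad\kappa_2=H(X_2|X_1X_3Y),$$
so that $\kappa_1+\kappa_2=w_0-H(Y)$. By the Slepian–Wolf theorem, there are functions $\alpha(X_1^n,X_3^n)$ and $\beta(X_2^n)$, of rates $\kappa_1+o(1)$ and $\kappa_2+o(1)$, such that $X^n$ can be decoded from $(Y^n,\alpha,\beta)$ with error probability $o(1)$.

Let $E$ equal $X^n$ when decoding fails, and a blank symbol otherwise. Then $H(E)=o(n)$. The second-hop variables
$$(Y_1^n,\beta),\qquad(Y_2^n,\alpha),\qquad(Y_3^n,E)$$
determine $X^n$ exactly, so we have a configuration. Divide its profile by $n$ and pass to a limit along a subsequence.

The first of these variables is a function of $(X_2^n,X_3^n)$, and the second is a function of $(X_1^n,X_3^n)$. This gives the bounds $h$. The bit $Y_3$ is a function of $(X_1,X_2)$, which gives the bounds $l$ and $h-1$. Finally,
$$f_0(13\times1)+f_0(23\times2)\ge2w_0-H(X_2Y_2Y_3)-H(X_1Y_1Y_3)-\kappa_1-\kappa_2=l+\Delta.$$
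To finish, average this vector with its image under exchanging the indices 1 and 2 in both hops. ∎

**Completion of the proof of Theorem 3.** Take $d=1$, $p=1/6$ and $\ell=1/36$. Given $Y_3=1$, both $Y_1$ and $Y_2$ equal 1. Given $Y_3=0$, they are independent, and each equals 1 with probability $1/6$. Hence
$$H(Y_1Y_2Y_3)=h_2(\tfrac1{36})+\tfrac{35}{18}h_2(\tfrac16),$$
$$H(Y_2Y_3|X_2)=H(Y_1Y_3|X_1)=\tfrac56h_2(\tfrac{41}{216})+\tfrac16\Big[h_2(\tfrac16)+\tfrac56h_2(\tfrac1{36})\Big].$$
We have $h=h_2(1/6)\approx0.65002$, $l=h_2(1/36)\approx0.18312$ and $h_2(41/216)\approx0.70108$. Therefore
$$\Delta=\tfrac{13}{18}h_2(\tfrac1{36})+\tfrac{29}{18}h_2(\tfrac16)-\tfrac53h_2(\tfrac{41}{216})\approx0.01104.$$

Put $m=2h-\Delta$. To the vector of Lemma 1, add the binary standard pinwheel with coefficient $h-\Delta$. Add also the routes $(3,1)$ and $(3,2)$, each with coefficient $(m-l)/2$. These coefficients are positive. The sum has $f\ge m$ on all of $\mathcal A_5$, and $w=7h-4\Delta$. By Theorem 2,
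$$\tau_{\mathcal A_5}\le\frac{7h-4\Delta}{2h-\Delta}-1=\frac52-\frac{\Delta}{4h-2\Delta}<2.496.\qquad∎$$

The second hard example needs a much larger $\Delta$.

**Lemma 2.** *If $p=k^{-2}$, $\ell=k^{-6}$ and $d=k^7$, then $\Delta\to1$ as $k\to\infty$.*

*Proof.* Since $Y_2$ is independent of $X_2$, and $Y_1$ of $X_1$,
$$\Delta=H(Y_3|Y_1Y_2)-I(Y_1;Y_2)-H(Y_3|X_2Y_2)-H(Y_3|X_1Y_1).$$

The bit $Y_3$ equals $\langle Y_2,X_2\rangle\bmod2$ unless $X_2$ and $X_3$ have a 1 in a common coordinate. That event has probability at most $dp\ell=1/k$. By Fano's inequality and symmetry, the last two terms tend to 0.

Corresponding coordinates of $Y_1$ and $Y_2$ have a nonnegative correlation coefficient of at most $\ell/p$. For two bits, the mutual information in nats is at most the $\chi^2$-divergence from independence, which equals the squared correlation coefficient. Thus
$$I(Y_1;Y_2)\le d(\ell/p)^2\log_2e\to0.$$

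Given $(Y_1,Y_2)$, the products $X_{1,i}X_{2,i}$ are independent. Such a product is zero unless $Y_{1,i}=Y_{2,i}=1$. That event occurs together with product 1 with probability $p^2$, and together with product 0 with probability $\ell(1-p^2)\le p^2$. Multiplying over the coordinates,
$$\mathbb E\,\Big|\mathbb E\big[(-1)^{Y_3}\mid Y_1,Y_2\big]\Big|=\big(1-2\ell(1-p^2)\big)^d\to0.$$
Hence $H(Y_3|Y_1Y_2)\to1$. ∎

**Completion of the proof of Theorem 4.** By Lemma 2, choose parameters with $\Delta>3/5$. Lemma 1 and the weights in Table I give
$$\sum_Ry_Rf_0(R)\ge11h+5(l+\Delta)+2l+3(h-1)=7w_0+5\Delta-3>7w_0.\tag{16}$$

For small $\varepsilon>0$, consider the nine equations
$$x(R)+t\phi_0(R)=7-\varepsilon f_0(R)\qquad(y_R>0)\tag{17}$$
in the nine unknowns $t$ and $x_{ij}$, $(i,j)\ne(1,3)$, with $x_{13}=0$.

This system is nonsingular. Indeed, its homogeneous version gives successively
$$x_{33}=0,\quad x_{12}=-t,\quad x_{11}=t,\quad x_{31}=-2t,\quad x_{32}=2t,\quad x_{22}=-3t,\quad x_{21}=x_{23}=3t,$$
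and then the equation for $2\times13$ reads $7t=0$.

At $\varepsilon=0$ the solution is (10) with $t=1$. All nine unknowns are positive there, and the other three rectangles have values above 7. Both properties persist for small $\varepsilon$. Adding these routes and this pinwheel to $\varepsilon(w_0,f_0)$ therefore gives a vector of $\mathcal C$ with $f\ge7$ on $\mathcal A_{12}$.

Multiply (17) by $y_R$ and sum. Each of the eight cells carries weight 7, and $\sum_Ry_R\phi_0(R)=21$. Hence
$$w=\sum x_{ij}+3t+\varepsilon w_0=34-\varepsilon\Big(\frac17\sum_Ry_Rf_0(R)-w_0\Big)<34$$
by (16). Theorem 2 gives $\tau_{\mathcal A_{12}}<27/7$. ∎

## VI. Conclusion

On the Class-II (3,3) network, routing and one pinwheel account for everything that linear codes can achieve. The rank functions of six subspaces need not be classified. Table II summarizes the two hard examples and shows why the linear codes sought in [1] could not be found.

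**Table II.** Key ratios for the hard examples. The Shannon and routing bounds are from [1].

| Pattern | Shannon bound | All codes | Linear codes | Routing |
|---|---|---|---|---|
| Example 5 of [1] | $7/3$ | in $[2.36,\ 2.496)$ | $5/2$ | $3$ |
| Example 6 of [1] | $19/5$ | in $[19/5,\ 27/7)$ | $27/7$ | $4$ |

By (12), any code that beats $5/2$ on the first pattern must violate Ingleton's inequality. Its exact optimum remains open. We also do not know whether nonlinear codes approach $19/5$ on the second pattern, or whether Theorem 1 has a Class-I analogue.

## References

[1] F. Cheng and V. Y. F. Tan, "A numerical study on the wiretap network with a simple network topology," arXiv:1505.02862, 2015.

[2] N. Cai and R. W. Yeung, "Secure network coding on a wiretap network," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[3] F. Cheng and R. W. Yeung, "Performance bounds on a wiretap network with arbitrary wiretap sets," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

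[4] R. Dougherty, C. Freiling, and K. Zeger, "Insufficiency of linear coding in network information flow," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[5] R. Dougherty, C. Freiling, and K. Zeger, "Networks, matroids, and non-Shannon information inequalities," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[6] T. Chan and A. Grant, "Dualities between entropy functions and network codes," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[7] M. Hayashi and N. Cai, "Secure network code over one-hop relay network," arXiv:2003.12223, 2020.

[8] A. W. Ingleton, "Representation of matroids," in *Combinatorial Mathematics and Its Applications*, Academic Press, 1971.

[9] F. Matúš and M. Studený, "Conditional independences among four random variables I," *Combin. Probab. Comput.*, vol. 4, 1995.

[10] F. Matúš, "Infinitely many information inequalities," in *Proc. IEEE ISIT*, 2007.

[11] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

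[12] T. H. Chan and R. W. Yeung, "On a relation between information inequalities and group theory," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[13] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[14] S. H. Hassani and R. Urbanke, "Universal polar codes," in *Proc. IEEE ISIT*, 2014.

[15] R. Dougherty, "Computations of linear rank inequalities on six variables," in *Proc. IEEE ISIT*, 2014.

[16] T. Kaced and A. Romashchenko, "Conditional information inequalities for entropic and almost entropic points," *IEEE Trans. Inf. Theory*, vol. 59, 2013; arXiv:1207.5742.
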